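# When Does Atom Skipping Identify Shared and Unique Clusters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric models with atom skipping report the posterior probability that a cluster is absent from a group. We determine when this probability converges to the truth. The data are finite Gaussian mixtures with unknown means, covariances and number of components. For a general class of dependent priors, we show that the posterior represents each true cluster by a single atom across groups, and we reduce inference on absence to a prior calculation. For the Plaid Atoms Model (PAM) with fixed hyperparameters, the posterior error has exact order $(\log n)^{-e}$, where the integer $e\ge 0$ is determined by a set cover problem. PAM is consistent if and only if some cluster is common to all groups and no two or more clusters partition the groups. When this condition fails, the usual hyperpriors either leave PAM inconsistent or give an error of order at least $1/\log\log n$, and we locate the boundary. We propose an anchored modification that is consistent for every sharing pattern.

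*Keywords:* Atom skipping; Dependent clustering; Hierarchical Dirichlet process; Location-scale mixture; Posterior consistency; Set cover.

## 1 Introduction

When related populations are clustered together, a central goal is to learn which subpopulations occur in which groups. We call this incidence structure the *sharing pattern*. Bayesian nonparametric (BNP) mixtures encode it in the atoms of dependent random distributions.

The hierarchical Dirichlet process (HDP) of Teh et al. (2006) gives every atom positive weight in every group. Other priors allow exact zeros, either by adding common and group-specific measures (Müller et al., 2004; Camerlenghi et al., 2019) or by thinning (D'Angelo et al., 2025). The Plaid Atoms Model (PAM) of Bi and Ji (2023) makes the zeros the object of inference. Each group skips a random set of atoms, and the posterior probability of a zero weight is reported as the probability that a cluster is absent.

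To our knowledge, it is not known for any of these infinite mixtures whether such probabilities are correct in large samples. There are two obstacles. Infinite location-scale Gaussian mixtures are not identifiable, so recovering the densities does not imply recovering the atoms. Moreover, a contraction rate cannot distinguish a zero weight from a very small one. That distinction requires marginal likelihoods to be evaluated without losing logarithmic factors.

We address both obstacles for a general class of priors. Theorem 1 shows that the posterior uses one atom for each true cluster. It also bounds the posterior probability of false presence, above and below, by ratios of prior probabilities that involve only the weights.

For PAM the answer is combinatorial. Assign each cluster a cost equal to the number of groups containing it, and consider the cheapest collections of clusters that reach every group. With fixed hyperparameters, PAM learns the absences of a cluster exactly when that cluster belongs to no cheapest collection (Theorem 2). For two groups, PAM is therefore inconsistent whenever each group has a cluster of its own. Theorem 3 gives the classification under the hyperpriors used by Bi and Ji. The failure comes from the stick-breaking order. Theorem 4 shows that a modified prior is consistent for every pattern.

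Section 2 reviews related models and asymptotic results. Section 3 formulates the problem and introduces the modified prior. Section 4 states the results, Section 5 applies them to the designs of Bi and Ji, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 Review of Related Models and Results

### 2.1 Models for Multiple Groups

Let $\mathcal N_\theta$ be the Gaussian distribution on $\mathbb R^q$ with parameter $\theta=(\mu,\Sigma)$. The parameter space $\Theta$ is open in $\mathbb R^d$, where $d=q+q(q+1)/2$. Write $F_G=\int\mathcal N_\theta\,dG(\theta)$ and $[J]=\{1,\dots,J\}$. For $i\in[n_j]$ and $j\in[J]$, consider

$$
y_{ij}\mid G_j\overset{\rm ind}{\sim}F_{G_j},\qquad G_j=\sum_{m\ge1}\pi_{jm}\delta_{\phi_m},\qquad \phi_m\overset{\rm iid}{\sim}H. \tag{1}
$$

The atoms are independent of the weights and of their hyperparameters. These are the proper multivariate species sampling priors of Franzolini et al. (2025).

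**Review of HDP and PAM:** Let $\beta\sim{\rm GEM}(\gamma)$, that is, $\beta_m=\beta_m'\prod_{l<m}(1-\beta_l')$ with $\beta_m'\overset{\rm iid}\sim{\rm Beta}(1,\gamma)$. Put $r_m=\alpha(1-\sum_{l\le m}\beta_l)$. PAM is defined by

$$
\begin{gathered}
\pi_{jm}=V_{jm}\prod_{l<m}(1-V_{jl}),\qquad V_{jm}=s_{jm}X_{jm},\\
s_{jm}\sim{\rm Bernoulli}(p_j),\qquad X_{jm}\sim{\rm Beta}(r_{m-1}-r_m,\,r_m),
\end{gathered}\tag{2}
$$

where all $s_{jm}$ and $X_{jm}$ are independent given $\beta$. Setting every $p_j=1$ gives HDP. The hyperparameters $\alpha,\gamma>0$ and $p_j\in(0,1)$ are either fixed or given independent priors

$$
\alpha\sim{\rm Gamma}(a_\alpha,b_\alpha),\qquad\gamma\sim{\rm Gamma}(a_\gamma,b_\gamma),\qquad p_j\sim{\rm Beta}(a_p,b_p). \tag{3}
$$

**Other BNP models:** In the additive model of Müller et al. (2004), shared atoms have proportional weights across groups. In the thinned process of D'Angelo et al. (2025), groups that keep an atom use the same stick-breaking fraction. If two groups consist of the same two clusters in different proportions, neither prior can approach the truth with one atom per cluster. PAM has no such restriction.

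### 2.2 Asymptotic Results

Rousseau and Mengersen (2011) show that overfitted finite mixtures empty their extra components under suitable priors. The closest result to part (i) of our Theorem 1 is due to Ascolani (2026). He proves that a Dirichlet process (DP) mixture matches each true component with one atom, for a single group and a location kernel on a compact parameter set. We follow these papers in comparing the prior mass of redundant configurations with a lower bound on the marginal likelihood.

Ascolani's argument uses a deterministic inverse bound for location mixtures. No such bound holds in (1), since a Gaussian is itself a mixture of narrower Gaussians. See Nguyen and Nguyen (2026) on identifiability in this setting.

For grouped data, Nguyen (2016) studies recovery of the HDP base measure, and Beraha et al. (2021) study a Bayes factor for equality of two distributions. The inconsistency found by Miller and Harrison (2013) concerns the number of occupied clusters. The inconsistency found here concerns large clusters whose parameters are recovered correctly.

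## 3 Proposed Framework and Model

### 3.1 The Sharing Pattern

The observations are independent, and group $j$ has true distribution $F_j^0=F_{G_j^0}$, where

$$
G_j^0=\sum_{k=1}^K w_{jk}\delta_{\theta_k},\qquad w_{jk}\ge0 .
$$

The $\theta_k\in\Theta$ are distinct, and each set $A_k=\{j:w_{jk}>0\}$ is nonempty. The sharing pattern is $S=\{(j,k):w_{jk}>0\}$. We let $n=\sum_j n_j\to\infty$ with every $n_j/n$ bounded away from zero.

We assume that $H$ has a bounded density that is continuous and positive at each $\theta_k$. This includes the normal-inverse-gamma and normal-inverse-Wishart distributions. The prior and posterior are denoted by $\Pi$ and $\Pi_n$.

Fix disjoint balls in $\Theta$ centered at the $\theta_k$. Let $\hat m_k$ index the atom in the $k$th ball with the largest total weight $\sum_j\pi_{jm}$, taking the smallest index in case of ties. Put $\hat S=\{(j,k):\pi_{j\hat m_k}>0\}$ and

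$$
{\rm Err}=\Pi_n(\hat S\ne S),\qquad {\rm Err}_{jk}=\Pi_n(\pi_{j\hat m_k}>0)\quad\text{for }(j,k)\notin S .
$$

The prior is *consistent for the sharing pattern* if ${\rm Err}\to0$ in probability.

We write $X_n\lesssim_P Y_n$ if $X_n/Y_n$ is bounded in probability under the truth. We write $X_n\asymp_P Y_n$ if this holds in both directions.

### 3.2 Regular Priors

Let $\zeta$ denote the hyperparameters. A prior of the form (1) is *regular* if the following conditions hold for some $\Lambda=\Lambda(\zeta)\ge1$ with all moments finite.

**(W1)** $E(\sum_m\pi_{jm}^s)^r<\infty$ for every $j$, $s>0$ and $r\ge1$.

**(W2)** Take nonempty sets $I_j\subset\mathbb N$ with $|I_j|\le K$, and let $x=(\pi_{jm}:j\in[J],\,m\in I_j)$. Condition on $\zeta$, on all other weights, and on all entries of $x$ being positive. Then $x$ has a density $f$ on the resulting product of simplices, and
$$
|\log f(x)-\log f(x')|\le\Lambda\max_{j,m}|\log x_{jm}-\log x'_{jm}|.
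$$

Put $c_0=\min_{(j,k)\in S}w_{jk}/4$. For a tuple $\mathbf m=(m_1,\dots,m_K)$ of distinct indices, define

$$
B_{\mathbf m}(\tau)=\Big\{\pi_{jm_k}\ge c_0\text{ for }(j,k)\in S,\quad \sum_{k:(j,k)\in S}\pi_{jm_k}\ge1-\tau\text{ for all }j\Big\}.
$$

Let $D=Kd+|S|-J$ be the number of free parameters in the true model, and set

$$
Z^+(\tau)=\sum_{\mathbf m}E[\Lambda^D;B_{\mathbf m}(\tau)],\qquad Z^-(\tau)=\sum_{\mathbf m}E[c_0^{\Lambda};B_{\mathbf m}(\tau)].
$$

For $(j,k)\notin S$, define $Z^\pm_{jk}(\tau)$ by adding the requirement $\pi_{jm_k}>0$. When $\Lambda$ is bounded, the two signs differ only by constant factors.

### 3.3 Anchored Plaid Atoms Model

Let $\beta\sim{\rm GEM}(\gamma)$ and $G_0=\sum_m\beta_m\delta_{\phi_m}$. Independently for each group, draw an *anchor* $z_j$ with $\Pr(z_j=m\mid\beta)=\beta_m$. Set $s_{jz_j}=1$, draw the other $s_{jm}$ independently from ${\rm Bernoulli}(p_j)$, and let

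$$
G_j\sim{\rm DP}\Big(\alpha\sum_{m\ge1}s_{jm}\beta_m\delta_{\phi_m}\Big). \tag{4}
$$

We call this the anchored PAM (APAM). Each group keeps infinitely many atoms, and setting every $p_j=1$ again gives HDP.

Masking Dirichlet parameters with binary variables is an idea of Wang and Blei (2009) and Williamson et al. (2010). It removes the dependence on the order of the atoms. The anchor cancels the random normalizing constant that masking introduces.

## 4 Posterior Properties

### 4.1 Properties of Regular Priors

**Proposition 1.** *PAM, HDP and APAM are regular with $\Lambda=J(K+2\alpha)+\gamma$, both with fixed hyperparameters and under (3). Under APAM, $E[G_j\mid G_0]=G_0$.*

The proof is in Appendix A.1. Let $\mathcal E(\tau)$ be the event that there are distinct indices $m_1,\dots,m_K$ with

$$
\max_k|\phi_{m_k}-\theta_k|\le\tau,\qquad\max_j\sum_{k=1}^K|\pi_{jm_k}-w_{jk}|\le\tau .
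$$

For small $\tau$, these indices must be the $\hat m_k$.

**Theorem 1.** *Suppose that $\Pi$ is regular and that $\log Z^-(\tau)=o(\log(1/\tau))$ as $\tau\to0$.*

*(i) For every $\eta\in(0,1/2)$ there is $\delta>0$ such that $\Pi_n\{\mathcal E(n^{-1/2+\eta})^c\}\lesssim_P n^{-\delta}$.*

*(ii) There is $\delta>0$ such that, for every $(j,k)\notin S$,*

$$
\frac{Z^-_{jk}(n^{-1})}{Z^+(n^{-1/4})}\ \lesssim_P\ {\rm Err}_{jk}\ \lesssim_P\ \frac{Z^+_{jk}(n^{-1/4})}{Z^-(n^{-1})}+n^{-\delta}.
$$

The proof is in Appendices A.2–A.4. By part (i), the posterior neither misses a cluster nor duplicates a shared one. False presence is the only error left to study.

**Corollary 1.** *Consider PAM or APAM, with fixed hyperparameters or under (3), or HDP with gamma priors on $\alpha$ and $\gamma$. Then part (i) of Theorem 1 holds. In particular, with posterior probability $1-O_P(n^{-\delta})$, the weights exceeding $n^{-1/4}$ are exactly the $\pi_{j\hat m_k}$ with $(j,k)\in S$.*

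The proof is in Appendix A.9.

### 4.2 Properties of PAM

Call $\mathcal C\subseteq[K]$ a *cover* if $\bigcup_{k\in\mathcal C}A_k=[J]$, and give it the cost $\sum_{k\in\mathcal C}|A_k|$. Let $\kappa$ be the least cost of a cover. Let $\kappa_k$ be the least cost of a cover that contains $k$.

**Theorem 2.** *Under PAM with fixed $\alpha,\gamma>0$ and $p_j\in(0,1)$, for every $(j,k)\notin S$,*

$$
{\rm Err}_{jk}\asymp_P(\log n)^{-(\kappa_k-\kappa)}.
$$

**Corollary 2.** *PAM with fixed hyperparameters is consistent for the sharing pattern if and only if the following condition holds.*

**(C)** *Some $A_k$ equals $[J]$, and no two or more of the sets $A_k$ form a partition of $[J]$.*

*For $J=2$, this says that the supports of $G_1^0$ and $G_2^0$ are nested.*

The proofs are in Appendices A.5 and A.6.

**Remark 1.** The mechanism can be described informally. A group uses up its stick at an atom with $r_m$ of order $1/\log n$. Once one group has done so, each further cluster costs a factor $1/\log n$ for every group that uses it without finishing its stick. The posterior therefore ends the order with a cheapest cover. The data then say almost nothing about whether a group that has already finished skips the last cluster.

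Hyperpriors change the answer, because the posterior can push either $\gamma$ or the $p_j$ toward zero. Define

$$
\chi=a_\gamma-Ja_p-|S|+K.
$$

**Theorem 3.** *Consider PAM under (3), and put $\ell_n=\log\log n$. If (C) holds, then ${\rm Err}\lesssim_P\ell_n^C/\log n$ for some $C$. If (C) fails, then*

$$
{\rm Err}\asymp_P\begin{cases}
1,&\chi<0,\\
1/\log\ell_n,&\chi=0,\\
\ell_n^{-\chi},&0<\chi<1,\\
(\log\ell_n)/\ell_n,&\chi=1,\\
1/\ell_n,&\chi>1.
\end{cases}
$$

The proof is in Appendix A.7. Each shared cluster lowers $\chi$ by at least one. Hence, for $J\ge2$, no choice of constants in (3) makes PAM consistent for all patterns.

### 4.3 Properties of APAM

**Theorem 4.** *APAM is consistent for every sharing pattern, both with fixed hyperparameters and under (3). With fixed hyperparameters, for every $(j,k)\notin S$,*

$$
{\rm Err}_{jk}\asymp_P(\log n)^{-|A_k|}.
$$

The proof is in Appendix A.8. Since $\kappa_k-\kappa\le|A_k|$, this rate is never slower than the rate in Theorem 2.

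## 5 Case Studies

Table 1 applies the theorems to the grouped simulation designs of Bi and Ji (2023). It also includes the pattern they estimate from the warts data, treated as a hypothetical truth. Their hyperpriors have $a_p=1/2$ and $a_\gamma=3$.

| Design | Sets $A_k$ | (C) | PAM, fixed | PAM under (3) | APAM, fixed |
|---|---|---|---|---|---|
| Scenario 1, Case 1 | $\{1\}$ and $\{2\}$, four times each | fails | $1$ | $1/\log\log n$ | $1/\log n$ |
| Scenario 1, Case 2 | $\{1,2,3\},\{1\},\{2\},\{2\},\{3\}$ | fails | $1$ | $1$ | $1/\log n$ |
| Scenario 1, Case 3 | $\{k,\dots,6\}$ for $k\le6$ | holds | $1/\log n$ | tends to $0$ | $1/\log n$ |
| Scenario 2 | $\{1,2,3\},\{1,2\},\{1,2\},\{1,3\},\{1\}$ | holds | $1/\log n$ | tends to $0$ | $1/\log n$ |
| Warts pattern | $\{1,2\}$ three times; $\{1\}$ and $\{2\}$ twice each | fails | $1$ | $1$ | $1/\log n$ |

*Table 1: Asymptotic order of the posterior probability of a wrong sharing pattern. An entry $1$ means inconsistency.*

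## 6 Discussion

Allowing zero weights does not ensure that the posterior finds them. PAM recovers every cluster and its weights at a nearly parametric rate, but its probabilities of absence depend on a covering property of the whole pattern. Anchoring makes those probabilities consistent. Thresholding the weights is also consistent, and its posterior error is polynomially small.

The results have limits. They hold at a fixed finite Gaussian truth and are not uniform as weights or separations shrink. They give orders of magnitude without limiting constants, so they do not predict the error at a given sample size. We have not treated count kernels, summaries based on cluster allocations, or computation for APAM.

## Appendix

Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $\varepsilon$, $\tau$ or the indices of atoms.

### A.1 Proof of Proposition 1

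Condition on $\zeta=(\alpha,\gamma,p)$. For APAM, put $M_j=\sum_m s_{jm}\beta_m$. Summing over the anchor shows that

$$
\text{given }\beta,\ (s_{jm})_m\text{ has density }M_j/p_j\text{ with respect to the i.i.d. Bernoulli}(p_j)\text{ law.} \tag{A.1}
$$

Since $E[\pi_{jm}\mid\beta,s]=s_{jm}\beta_m/M_j$, we get $E[\pi_{jm}\mid\beta]=\beta_m$. This proves the last claim.

*Condition (W1).* In PAM, $X_{jm}$ has mean $1/(1+\gamma)$ given the skipping indicators and all variables with smaller index. The $l$th positive weight of a group therefore has mean at most $\{\gamma/(1+\gamma)\}^{l-1}$. The same bound holds for $\pi_{jl}$ in APAM. It suffices to consider $sr\ge1$, and then Minkowski's inequality gives

$$
\Big\|\sum_m\pi_{jm}^s\Big\|_r\le\sum_{l\ge1}\Big(\frac{\gamma}{1+\gamma}\Big)^{(l-1)/r}\le r(1+\gamma).
$$

Integrating the $r$th power over $\zeta$ proves (W1).

*Condition (W2).* The required bound on density ratios is preserved under mixing. We may therefore also condition on $\beta$ and the indicators, which makes the groups independent. In APAM, the selected weights of a group form a scaled Dirichlet vector whose parameters sum to at most $\alpha$, and (W2) follows.

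In PAM, let $x_1,x_2,\dots$ be the positive weights of a group, and let $(a_l,b_l)$ be the corresponding beta parameters in (2). Put $t_l=\sum_{i>l}x_i$. The density of $(x_1,\dots,x_N)$ is proportional to

$$
t_N^{b_N-1}\prod_{l\le N}x_l^{a_l-1}\prod_{l<N}t_l^{\,b_l-a_{l+1}-b_{l+1}},
$$

and the later weights divided by $t_N$ are independent of this vector. Choose $N$ beyond the selected indices, so that the conditioning fixes $t_N$.

The exponents in the last product are nonnegative and sum to at most $\alpha$. Each $t_l$ is a sum of weights, so its logarithm changes by at most the largest change in the logarithm of a selected weight. Each group thus contributes at most $K+2\alpha$ to $\Lambda$. ∎

### A.2 Preliminary Lemmas

**Lemma A.1.** *In (W2), let $\Pi'$ be the conditional law of $x$, and suppose that its dimension is at most $D$. At every point whose entries are all at least $c\in(0,1)$,*

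$$
c^\Lambda\,\Pi'(\min x\ge c)\le f\le C_c\,\Lambda^D\,\Pi'(\min x\ge c/2).
$$

*Proof.* Use coordinates that omit one entry per group, so that the total volume is at most one. Values of $f$ on $\{\min x\ge c\}$ differ by a factor of at most $c^{-\Lambda}$, which gives the lower bound. On the sup-norm ball of radius $c/(2\Lambda)$ about the point, all entries are at least $c/2$ and $f$ changes by a factor of at most $e$. Integrating over this ball gives the upper bound. ∎

**Lemma A.2.** *Let $U_1,\dots,U_N$ be distinct complex polynomials that vanish at the origin. If $\sum_lP_le^{U_l}\equiv0$ for polynomials $P_l$, then every $P_l$ is zero.*

*Proof.* Restrict to a generic line through the origin and use induction on $N$. Dividing by $e^{U_1}$ and differentiating repeatedly removes the first term. It removes no other nonzero term, because $P\mapsto P'+U'P$ is injective on polynomials when $U$ is nonconstant. ∎

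The moment generating function of $\mathcal N_\theta$ is $\exp(t^\top\mu+t^\top\Sigma t/2)$. By Lemma A.2, the measures $\mathcal N_{\theta_k}$ and their first partial derivatives in $\theta$ are linearly independent.

Call a smooth vector-valued map $\Psi$ on $\Theta$ *separating* if the $K(d+1)$ vectors $\Psi(\theta_k)$ and $\partial_a\Psi(\theta_k)$ are linearly independent. Denote their span by $\mathcal V_\Psi$. The vector of moments of $\mathcal N_\theta$ up to any sufficiently high order is separating. So is the vector of values of its distribution function at a suitable finite set of points.

An *array* is a family of indices $m(j,k)$, $(j,k)\in S$, with $m(j,k)\ne m(j',k')$ whenever $k\ne k'$. Fix $j_k\in A_k$, write $m_k=m(j_k,k)$, and put

$$
\xi=\big((\phi_{m_k})_{k\le K},\ (\pi_{j,m(j,k)})_{(j,k)\in S}\big).
$$

When all other atoms and weights are fixed, $\xi$ has dimension $D$.

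**Lemma A.3.** *Let $\Psi$ be separating, let $c_1>0$, and let $b$ be small. Suppose that $(G_j)$ and $(G_j')$ differ only in $\xi$, and that both satisfy*

$$
|\phi_{m(j,k)}-\theta_k|\le b,\qquad\pi_{j,m(j,k)}\ge c_1\qquad\text{for }(j,k)\in S. \tag{A.2}
$$

*Then $\int\Psi\,d(G_j-G_j')=v_j+O(b|\xi-\xi'|)$, where $v_j\in\mathcal V_\Psi$ and $\sum_j|v_j|\ge c|\xi-\xi'|$.*

*Proof.* Taylor expansion gives the identity with

$$
v_j=\sum_{k:(j,k)\in S}(\pi_{j,m(j,k)}-\pi'_{j,m(j,k)})\Psi(\theta_k)+\sum_k\pi_{jm_k}\nabla\Psi(\theta_k)(\phi_{m_k}-\phi'_{m_k}).
$$

The lower bound follows from linear independence and $\pi_{j_km_k}\ge c_1$. ∎

### A.3 Prior Mass of Redundant Configurations

Identify distributions with their distribution functions, and put $\Delta=\max_j\|F_{G_j}-F_j^0\|_\infty$. The next lemma takes the place of an inverse bound.

**Lemma A.4.** *For a regular prior and $\eta\in(0,1/2)$, there is $\delta>0$ such that, for small $\varepsilon$,*

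$$
\Pi\{\Delta\le\varepsilon,\ \mathcal E(\varepsilon^{1-\eta})^c\}\le\varepsilon^{D+\delta}.
$$

*Proof.* Put $L=\log(1/\varepsilon)$ and work on $\{\Delta\le\varepsilon\}$. Take $s=\eta/8$. By (W1) and Markov's inequality, $\sum_m\pi_{jm}^s\le\varepsilon^{-s}$ for all $j$ outside an event of probability $O(\varepsilon^{D+1})$. We may therefore assume that

$$
\sum_{m:\pi_{jm}<t}\pi_{jm}\le t\,\varepsilon^{-\eta/4}\qquad\text{for all }t\ge\varepsilon. \tag{A.3}
$$

Set $r=2D+4$ and $N=r^2+1$. Let $T(\theta)$ be the polynomial vector of all moments of $\mathcal N_\theta$ of orders $0,\dots,R$. We take $R\ge\max\{r,K(d+1)\}$ large enough for $T$ to be separating and for Step 3.

**Step 1: moments.** Let $\Theta_L=\{\theta:|\mu_a|\le L,\ \Sigma_{aa}\le L^2\text{ for all }a\}$. If $\theta\notin\Theta_L$, then $\mathcal N_\theta$ gives probability at least $c$ to $\{|y|_\infty>L\}$. This set has $F_{G_j}$-probability $O(\varepsilon)$, so $G_j(\Theta_L^c)\le C\varepsilon$. We claim that

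$$
\Big|\int_{\Theta_L}T\,dG_j-\int T\,dG_j^0\Big|\le\varepsilon L^C. \tag{A.4}
$$

The mixture restricted to $\Theta_L$ is within $C\varepsilon$ of $F_j^0$ in the uniform norm. Multiply each monomial by $\varphi(y/L^2)$, where $\varphi$ is smooth, compactly supported and equal to one on $[-2,2]^q$. Integration by parts bounds the difference of these truncated moments by $\varepsilon L^C$. The truncation error is at most $L^Ce^{-cL^2}$, uniformly on $\Theta_L$. This proves (A.4).

**Step 2: there are few large atoms.** Condition on the weights. Fix $N$ indices whose weights $x_1,\dots,x_N$ in group $j$ are at least $\varepsilon^{1/2}$. By Step 1, their atoms lie in $\Theta_L$. Fix all other atoms, and all coordinates of these $N$ atoms except their first mean coordinates $t_1,\dots,t_N\in[-L,L]$.

Let $P_i(t_i)\in\mathbb R^r$ list the moments of orders $1,\dots,r$ of the first coordinate under the $i$th Gaussian. Its $l$th entry is a monic polynomial of degree $l$ with coefficients bounded by $L^C$. By triangularity, the nonconstant coefficients of $u^\top P_i$ have norm at least $L^{-C}|u|$ for every $u\in\mathbb R^r$.

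We use the van der Corput bound (Stein and Wainger, 2001, Proposition 2.1):

$$
\Big|\int_{-1}^1\exp\Big(\mathrm i\sum_{l=1}^rb_lt^l\Big)dt\Big|\le C_r(1+|b|)^{-1/r},\qquad b\in\mathbb R^r.
$$

Consider the image of Lebesgue measure on $[-L,L]^N$ under $t\mapsto\sum_ix_iP_i(t_i)$. After rescaling each $t_i$, the bound shows that the Fourier transform of this measure has modulus at most

$$
L^C(1+\varepsilon^{1/2}L^{-C}|u|)^{-N/r}.
$$

Since $N/r>r$, Fourier inversion shows that the measure has density at most $L^C\varepsilon^{-r/2}$.

Condition (A.4) confines $\sum_ix_iP_i(t_i)$ to a fixed ball of radius $\varepsilon L^C$. Now integrate the remaining coordinates of the $N$ atoms, using that $H$ has a bounded density and that $\Theta_L$ has volume at most $L^C$. The resulting probability is at most $L^C\varepsilon^{r/2}=L^C\varepsilon^{D+2}$.

By (W1) with $s=1/N$, the expected number of choices of the $N$ indices is $O(\varepsilon^{-1/2})$. Thus, outside probability $O(\varepsilon^{D+1})$, each group has fewer than $N$ weights of size at least $\varepsilon^{1/2}$.

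**Step 3: some large atoms are near the truth.** Let $\tilde G_j$ be the part of $G_j$ carried by those weights. By (A.3) and (A.4),

$$
\Big|\int T\,d(\tilde G_j-G_j^0)\Big|\le\varepsilon^{1/4}L^C.
$$

We use an algebraic argument in the spirit of Belkin and Sinha (2010). Let $g_0(\theta)=\prod_k|\theta-\theta_k|^2$, and choose polynomials $g_1,\dots,g_K$ with $g_k(\theta_l)=1\{k=l\}$.

For $G=\sum_{l\le N}x_l\delta_{\phi_l}$, the differences between the moments of $F_G$ and $F_j^0$ are polynomials in $(x,\phi)$. If they all vanish at a complex point, the generating functions agree, and Lemma A.2 gives $G=G_j^0$. By Hilbert's Nullstellensatz, a power of $\int g_k\,d(G-G_j^0)$ is a finite combination of these differences with polynomial coefficients. Choose $R$ to include all the moments that occur, for all $j$ and $k$.

Apply these identities to $\tilde G_j$, padded with atoms of weight zero. The coefficients are bounded by $L^C$. Hence, for some $\omega>0$,

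$$
\Big|\int g_k\,d(\tilde G_j-G_j^0)\Big|\le\varepsilon^{3\omega},\qquad k=0,\dots,K.
$$

Since $g_0(\theta)\ge c\min_k|\theta-\theta_k|^2$, the mass of $\tilde G_j$ outside the balls of radius $\varepsilon^\omega$ about the $\theta_k$ is $O(\varepsilon^\omega)$. The bound for $g_k$ then shows that the $k$th ball has mass $w_{jk}+o(1)$. Consequently, some array satisfies (A.2) with $b=\varepsilon^\omega$ and $c_1=c_0/N$.

**Step 4: a shared cluster uses one atom.** Fix an array, and let $\mathcal D$ be the event that (A.2) and (A.4) hold. Fix all variables except $\xi$. By Lemma A.3, the set of $\xi$ for which $\mathcal D$ holds has diameter at most $\varepsilon L^C$. Its volume is therefore at most $\varepsilon^DL^C$.

By Lemma A.1, the conditional density of $\xi$ on this set is at most

$$
C\Lambda^D\,\Pi'\{\pi_{j,m(j,k)}\ge c_1/2\text{ for all }(j,k)\in S\}. \tag{A.5}
$$

For any realization of the weights, at most $(2/c_1)^{|S|}$ arrays satisfy the event in (A.5). Taking expectations and summing over arrays therefore costs only a constant.

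If $m(j,k)\ne m_k$ for some $(j,k)\in S$, then $\phi_{m(j,k)}$ is not part of $\xi$. It satisfies (A.2) with probability $O(\varepsilon^{\omega d})$, independently of the weights. All such arrays together contribute at most $\varepsilon^{D+\omega d}L^C$. We may thus assume that $m(j,k)=m_k$ throughout.

**Step 5: all other atoms are small.** Suppose that an index $m_*\notin\{m_1,\dots,m_K\}$ has

$$
\pi_*:=\max_j\pi_{jm_*}\ge\varepsilon^{1-\eta/2}.
$$

Its atom $\phi_*$ lies in $\Theta_L$ by Step 1. Fix all variables except $(\xi,\phi_*)$, and compare two values of this pair for which $\mathcal D$ holds and $\phi_*\in\Theta_L$. Lemma A.3 and (A.4) give

$$
v_j+O(\varepsilon^\omega|\xi-\xi'|)+\pi_{jm_*}\{T(\phi_*)-T(\phi_*')\}=O(\varepsilon L^C)\qquad\text{for all }j. \tag{A.6}
$$

In particular, $|\xi-\xi'|\le\pi_*L^C$.

The span of $T(\Theta)$ has dimension at least $R+1>K(d+1)$. Hence there is a vector $u\perp\mathcal V_T$ for which $P=u^\top T$ is a nonzero polynomial. It is nonconstant because $P(\theta_1)=0$. Apply $u^\top$ to (A.6) in a group attaining $\pi_*$. This removes $v_j$ and gives

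$$
|P(\phi_*)-P(\phi_*')|\le(\varepsilon^{\eta/2}+\varepsilon^\omega)L^C.
$$

Uniformly in $z$, the set $\{\theta\in\Theta_L:|P(\theta)-z|\le b\}$ has volume at most $L^Cb^{1/\deg P}$. To see this, factor $P-z$ along lines in a direction in which the leading homogeneous part of $P$ is nonzero.

Thus $\phi_*$ is confined to a set of volume at most $\varepsilon^{2\delta_1}$, for some $\delta_1>0$. For each $\phi_*$, the volume and density bounds of Step 4 apply to $\xi$. By (W1), the number of possible indices $m_*$ has $L^2$ norm $O(\varepsilon^{-\delta_1})$. Summing over arrays and $m_*$, and applying the Cauchy–Schwarz inequality to the factor $\Lambda^D$, bounds the total probability by $\varepsilon^{D+\delta_1}L^C$.

**Step 6: conclusion.** On the remaining event, (A.3) bounds the weight outside $m_1,\dots,m_K$ by $\varepsilon^{1-3\eta/4}$ in each group. Hence

$$
\sum_k\pi_{jm_k}T(\phi_{m_k})-\sum_kw_{jk}T(\theta_k)=O(\varepsilon^{1-3\eta/4}L^C).
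$$

Expand the left side as in Lemma A.3. The remainder is $O(\varepsilon^\omega\max_k|\phi_{m_k}-\theta_k|)$. Linear independence and summation over $j$ then bound every $|\pi_{jm_k}-w_{jk}|$ and $|\phi_{m_k}-\theta_k|$ by $\varepsilon^{1-3\eta/4}L^C$. Therefore $\mathcal E(\varepsilon^{1-\eta})$ holds. ∎

### A.4 Proof of Theorem 1

Let $\mathcal L_n$ be the likelihood ratio with respect to the truth, and let $E_0$ denote expectation under the truth. Put $I(B)=\int_B\mathcal L_n\,d\Pi$, and write $I$ for the integral over the whole space.

**Lower bounds.** Let $B_n$ be the union over $\mathbf m$ of the events

$$
B_{\mathbf m}(1/n)\cap\{|\phi_{m_k}-\theta_k|\le n^{-1/2},\ |\pi_{jm_k}-w_{jk}|\le n^{-1/2}\text{ for }(j,k)\in S\}.
$$

For large $n$ these events are disjoint, because $m_k=\hat m_k$ on each of them. Lemma A.1 and the positivity of the density of $H$ give $\Pi(B_n)\ge cn^{-D/2}Z^-(1/n)$. On $B_n$, the log-sum inequality gives

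$$
{\rm KL}(F_j^0\|F_{G_j})\le\sum_{k:(j,k)\in S}w_{jk}\Big\{\log\frac{w_{jk}}{\pi_{jm_k}}+{\rm KL}(\mathcal N_{\theta_k}\|\mathcal N_{\phi_{m_k}})\Big\}\le\frac Cn .
$$

Here we used $w\log(w/\pi)\le(w-\pi)+(w-\pi)^2/\pi$ and the definition of $B_{\mathbf m}(1/n)$.

Since $E_0(\log\mathcal L_n)_+\le1$, it follows that $E_0|\log\mathcal L_n|\le C$ on $B_n$. By Jensen's inequality,

$$
\log\frac{I(B_n)}{\Pi(B_n)}\ge\int\log\mathcal L_n\,d\Pi(\cdot\mid B_n),
$$

and the right side is bounded in $L^1$. The same argument applies after adding the requirement $\pi_{jm_k}>0$. Thus

$$
I\gtrsim_Pn^{-D/2}Z^-(1/n),\qquad I(\pi_{j\hat m_k}>0)\gtrsim_Pn^{-D/2}Z^-_{jk}(1/n). \tag{A.7}
$$

**Upper bounds.** For an i.i.d. sample of size $n$ from any $F$ on $\mathbb R^q$, Kiefer and Wolfowitz (1958) prove that

$$
\Pr(\sqrt n\,\|\hat F-F\|_\infty>t)\le Ce^{-ct^2},
$$

where $\hat F$ is the empirical distribution function and the constants depend only on $q$.

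Let $\Omega_M=\{\max_j\|\hat F_j-F_j^0\|_\infty\le M/\sqrt n\}$. Its true probability tends to one as $M\to\infty$, uniformly in $n$. When the data are drawn from $(F_{G_j})_j$, its probability is at most $C_Me^{-cn\Delta^2}$. Fubini's theorem gives $E_0[I(B);\Omega_M]\le C_ME[e^{-cn\Delta^2};B]$. Hence, for any deterministic sequence of events $B$,

$$
I(B)\lesssim_PE[e^{-cn\Delta^2};B]. \tag{A.8}
$$

Combining (A.8) with Lemma A.4 at $\varepsilon=n^{-1/2}\log n$ gives, for some $\delta>0$,

$$
I\{\mathcal E(n^{-1/2+\eta})^c\}\lesssim_Pn^{-D/2-2\delta}. \tag{A.9}
$$

Since $Z^-(1/n)=n^{-o(1)}$, part (i) follows from (A.7) and (A.9).

Next consider $\mathcal E(n^{-1/4})$. Fix the matching tuple $\mathbf m$ and all variables except $\xi$. Apply Lemma A.3 to a separating vector of distribution function values. It shows that the admissible $\xi$ with $\Delta\le t$ form a set of diameter $O(t)$. Therefore $\int e^{-cn\Delta^2}d\xi\le Cn^{-D/2}$ over the admissible $\xi$.

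The weights in $\xi$ are at least $2c_0$. The total remaining weight of each group is fixed by the conditioning, as is $\pi_{jm_k}$ for $(j,k)\notin S$. Lemma A.1, (A.8) and summation over $\mathbf m$ now give

$$
\begin{aligned}
I\{\mathcal E(n^{-1/4})\}&\lesssim_Pn^{-D/2}Z^+(n^{-1/4}),\\
I\{\mathcal E(n^{-1/4}),\ \pi_{j\hat m_k}>0\}&\lesssim_Pn^{-D/2}Z^+_{jk}(n^{-1/4}).
\end{aligned}
$$

These bounds, (A.7), (A.9) and $Z^+\ge Z^-$ prove part (ii). ∎

### A.5 Prior Calculations for PAM

Put $L=\log(1/\tau)$. A tuple $\mathbf m$ determines an order $\sigma$ of the clusters through $m_{\sigma_1}<\dots<m_{\sigma_K}$. Define

$$
\mathcal A_l=\bigcup_{i\ge l}A_{\sigma_i},\qquad\rho_l=1-\prod_{j\in\mathcal A_l}(1-p_j),\qquad u_l=|A_{\sigma_l}\cap\mathcal A_{l+1}|,
$$

with $\mathcal A_{K+1}=\emptyset$. Thus $\mathcal A_l$ contains the groups that have not finished before position $l$, and $u_l$ counts the groups that use the $l$th cluster and continue. Let

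$$
g=\max\{l:\mathcal A_l=[J]\},\qquad h=\max\{l:u_l>0\},
$$

with $h=0$ if the set is empty. For $l<g$ we have $u_l=|A_{\sigma_l}|\ge1$, so $h\ge g-1$. Finally, put $\lambda=\gamma\rho_1$ and

$$
u(\sigma)=\sum_{l\ge g}u_l=\sum_{l\ge g}|A_{\sigma_l}|-J,\qquad W_\sigma=\gamma^h\prod_{(j,k)\in S}p_j\prod_{l>h}\rho_l^{-1}.
$$

Let $Z_\sigma$ be the sum of $\Pi(B_{\mathbf m}(\tau)\mid\zeta)$ over tuples with order $\sigma$. Define $Z_{\sigma,jk}$ by also requiring $\pi_{jm_k}>0$. In this subsection, $\preceq$ denotes inequality up to a factor $C\Lambda^C$, with $C$ independent of $\zeta$.

**Lemma A.5.** *Fix $\lambda_0>0$ and put $\bar\lambda=\min(\lambda,\lambda_0)$. The following hold for large $L$ and $(j,k)\notin S$.*

*(a) If $\alpha,\gamma\le L$, then*
$$
Z_\sigma\preceq W_\sigma L^{-u(\sigma)}(1+\alpha L)^{-\bar\lambda}.
$$
*The same bound holds for $Z_{\sigma,jk}$ with an extra factor $p_j$. It holds with a further factor $L^{-|A_k|}$ if $k$ occurs before position $g$.*

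*(b) $Z_\sigma\ge cW_\sigma L^{-u(\sigma)-\lambda}$. The constant is uniform when $\alpha$ lies in a compact subset of $(0,\infty)$, $\gamma$ is bounded, and the $p_j$ are bounded away from one.*

*(c) If $\sigma_K=k$, then $Z_{\sigma,jk}=p_jZ_\sigma$.*

*Proof.* The event $B_{\mathbf m}(\tau)$ involves the fractions $V_{jm}$ only up to the last true cluster of group $j$. In case (c) it is therefore independent of $s_{jm_k}$, which proves (c).

The points $r_1>r_2>\cdots$ form a Poisson process on $(0,\alpha)$ with intensity $\gamma\,dy/y$. Equivalently, they form a Markov chain started at $\alpha$ whose transition density from $x$ is $\gamma y^{\gamma-1}x^{-\gamma}$ on $(0,x)$.

**Step 1: beta bounds.** Put $\tau'=\tau/c_0$, and let $X\sim{\rm Beta}(a,y)$ with $a+y\le\alpha\le L$. Then

$$
\begin{gathered}
\Pr(c_0\le X\le1-c_0)\le C\min(a,y),\\
\Pr(X\le\tau')\le4e^{-La/2},\qquad\Pr(1-X\le\tau')\le4e^{-Ly/2}.
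\end{gathered}\tag{A.10}
$$

The first bound follows from $E[X(1-X)]\le\min(a,y)$. For the second, write the density as

$$
\frac{ay}{a+y}\cdot\frac{\Gamma(1+a+y)}{\Gamma(1+a)\Gamma(1+y)}\,x^{a-1}(1-x)^{y-1}. \tag{A.11}
$$

The gamma ratio lies between $1$ and $2(1+\alpha)^a$. Hence $\Pr(X\le\tau')\le4\{(1+\alpha)\tau'\}^a$, which suffices for large $L$. The third bound follows by symmetry.

**Step 2: atoms between the true clusters.** Call atom $m$ *quiet at stage $l$* if $V_{jm}\le\tau'$ for all $j\in\mathcal A_l$. For the chain started at $x$, define

$$
\nu_l(x,dy)=\sum_{m\ge1}\Pr\nolimits_x(\text{atoms }1,\dots,m-1\text{ are quiet at stage }l,\ r_m\in dy).
$$

Let $Q_l(x,y)$ be the probability that all atoms with $r_m>y$ are quiet at stage $l$. Put $v(x)=(1+Lx)^{-\bar\lambda}$. For $\alpha,\gamma\le L$ and $0<y<x\le\alpha$, we claim that

$$
\begin{gathered}
\nu_l(x,dy)=Q_l(x,y)\,\gamma\,dy/y,\qquad\nu_l(x,(0,x))\le2(1+\gamma)/\rho_l,\\
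Q_l(x,y)\,v(y)\preceq v(x)\quad\text{for }l\le g.
\end{gathered}\tag{A.12}
$$

The identity holds because the transition density at $y$ equals $\gamma/y$ times the probability of jumping below $y$. For the total mass, note that $X_{jm}$ has mean $1/(1+\gamma)$ given the past. The next atom therefore fails to be quiet with probability at least

$$
\rho_l\{(1+\gamma)^{-1}-\tau'\}\ge\rho_l/\{2(1+\gamma)\}.
$$

For the last claim, let $l\le g$, so that $\rho_l=\rho_1$. An atom with gap $a=r_{m-1}-r_m$ is quiet with probability at most $1-\rho_1+\rho_1\min(1,4e^{-La/2})$. This bound can only increase when $\rho_1$ is replaced by $\bar\lambda/\gamma$. Fix $y$ and put $M(x)=(x/y)^\gamma Q_l(x,y)$. Conditioning on the first atom gives

$$
M(x)\le\bar M(x)+4\lambda_0\int_y^xe^{-L(x-z)/2}M(z)\frac{dz}z,\qquad\bar M(x):=1+(\gamma-\bar\lambda)\int_y^xM(z)\frac{dz}z .
$$

Suppose first that $y\ge y_*:=(1+48\lambda_0)(1+\gamma)/L$. Since $x/z\le1+L(x-z)$, we have $\int_y^xe^{-L(x-z)/2}dz/z\le6/(Lx)$. It follows that $\sup_{[y,x]}M\le2\bar M(x)$, and then that

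$$
M(x)\le\bar M(x)\{1+48\lambda_0/(Lx)\}.
$$

Integrating the resulting inequality for $(\log\bar M)'$ yields $\bar M(x)\le e\,(x/y)^{\gamma-\bar\lambda}$. Hence $Q_l(x,y)\le2e\,(y/x)^{\bar\lambda}$. For general $y$, monotonicity in $y$ and $Q_l\le1$ give

$$
Q_l(x,y)\le2e\Big\{\frac{\max(y,y_*)}{\max(x,y_*)}\Big\}^{\bar\lambda}\preceq\frac{v(x)}{v(y)}.
$$

This proves (A.12).

**Step 3: the upper bound for $Z_\sigma$.** On $B_{\mathbf m}(\tau)$, the remaining stick of a group is at least $c_0$ until its last true cluster is reached. This has three consequences.

- The atoms between the $(l-1)$th and $l$th true clusters are quiet at stage $l$.
- A group that uses the $l$th cluster and continues has its fraction in $[c_0,1-c_0]$.
- A group that finishes there has its fraction in $[1-\tau',1]$.

At least one group finishes at position $g$. By (A.10) and the Markov property,

$$
Z_\sigma\le C\prod_{(j,k)\in S}p_j\int e^{-Ly_g/2}\prod_{l=1}^Ky_l^{u_l}\,\nu_l(y_{l-1},dy_l),\qquad y_0=\alpha. \tag{A.13}
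$$

We integrate backwards from $l=K$, using (A.12).

Each position $l>\max(g,h)$ contributes a factor $\preceq1/\rho_l$. Each position $g<l\le h$ contributes at most $\gamma$ and passes its accumulated power to $y_{l-1}$. Indeed, that power $u$ is at least $u_h\ge1$, and $\int_0^xy^u\gamma\,dy/y\le\gamma x^u$.

At position $g$, suppose first that $h\ge g$. Then $u(\sigma)\ge1$, and

$$
\int y^{u(\sigma)}e^{-Ly/2}\nu_g(x,dy)\preceq\gamma v(x)\int_0^\infty y^{u(\sigma)-1}(1+Ly)^{\lambda_0}e^{-Ly/2}dy\preceq\gamma L^{-u(\sigma)}v(x).
$$

If instead $h=g-1$, then $u(\sigma)=0$. The range $y>1/L$ contributes $\preceq\gamma v(x)\preceq v(x)/\rho_g$ by the same calculation. For $y\le1/L$, stop the chain at its first point below $1/L$. This bounds the contribution by

$$
Q_g(x,1/L)\{1+2(1+\gamma)/\rho_g\}\preceq v(x)/\rho_g,
$$

where $Q_g(x,1/L)=1$ if $x\le1/L$.

Finally, each position $l<g$ contributes

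$$
\int y^{u_l}v(y)\,\nu_l(x,dy)\preceq\gamma v(x)\int_0^\alpha y^{u_l-1}dy\preceq\gamma v(x). \tag{A.14}
$$

Multiplying these factors proves the bound for $Z_\sigma$.

**Step 4: the upper bound for $Z_{\sigma,jk}$.** Requiring $s_{jm_k}=1$ multiplies (A.13) by $p_j$.

Suppose that $k=\sigma_l$ with $l<g$, and put $u=|A_k|$. Group $j$ has not finished, so we also need $X_{jm_k}\le\tau'$. Write $x=y_{l-1}$. In the sum defining $\nu_l(x,\cdot)$, the point $z$ that immediately precedes $y_l$ has measure $\delta_x+\nu_l(x,\cdot)$. Given $z$, the density of $y_l$ is at most $\gamma/y_l$. We may therefore replace the left side of (A.14) by a constant times

$$
\int\{\delta_x+\nu_l(x,\cdot)\}(dz)\int_0^z\min(z-y,y)^u\,e^{-L(z-y)/2}\,v(y)\,\frac{\gamma\,dy}y .
$$

With $a=z-y$, we have $\min(a,y)^u/y\le2a^u/z$ and $v(y)\le v(z)(1+La)^{\lambda_0}$. The inner integral is thus at most

$$
C\gamma L^{-u}v(z)\min\{Lz,(Lz)^{-1}\}.
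$$

The minimum is bounded by one and has integral $2$ against $dz/z$. By (A.12), the double integral is $\preceq\gamma L^{-u}v(x)$. This proves (a).

**Step 5: the lower bound.** Place the true clusters at points satisfying $y_l\le y_{l-1}/2$ and $y_g\le1/L$. Require that there be no point in $(y_l,2y_l)$, and that all points in $(2y_l,y_{l-1})$ be skipped by every group in $\mathcal A_l$. For each $l$, this has probability at least $2^{-\gamma}(y_l/y_{l-1})^{\gamma\rho_l}$.

At the $l$th cluster, impose the following conditions.

- The groups in $\mathcal A_l\setminus A_{\sigma_l}$ skip it.
- Each continuing group in $A_{\sigma_l}$ has its fraction in a small fixed interval about $w_{j\sigma_l}/\sum_{i\ge l}w_{j\sigma_i}$.
- Each finishing group has its fraction in $[1-\tau,1]$.

Together these requirements imply $B_{\mathbf m}(\tau)$. The gap at $y_l$ is at least $y_l$. By (A.11), each continuing group therefore contributes at least $cp_jy_l$, and each finishing group contributes at least $cp_j\tau^{y_l}\ge cp_j/e$. The Mecke formula for Poisson processes gives

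$$
Z_\sigma\ge c\prod_{(j,k)\in S}p_j\int\prod_{l=1}^K\Big(\frac{y_l}{y_{l-1}}\Big)^{\gamma\rho_l}y_l^{u_l}\,\frac{\gamma\,dy_l}{y_l}.
$$

Restrict the integral to

$$
y_l\in\begin{cases}
\alpha4^{-l}[1,2],&l<g,\\
L^{-1}4^{-l}[1,2],&g\le l\le h,\\
(0,\min\{y_{l-1}/2,1/L\}),&l>h.
\end{cases}
$$

Each $l\le h$ contributes at least $c\gamma$, and each $l>h$ contributes at least $c/\rho_l$. In addition, the powers $y_l^{u_l}$ contribute $cL^{-u(\sigma)}$, and the descent at position $g$ contributes $cL^{-\lambda}$. This proves (b). ∎

### A.6 Proofs of Theorem 2 and Corollary 2

Take $\lambda_0=\lambda$ in Lemma A.5. Then $Z_\sigma\asymp L^{-\lambda-u(\sigma)}$.

The clusters in positions $g,\dots,K$ form a cover of cost $u(\sigma)+J$. Conversely, if any cover is placed last, those positions lie within that cover. Hence $\min_\sigma u(\sigma)=\kappa-J$, and

$$
Z^\pm(\tau)\asymp L^{-\lambda-(\kappa-J)}.
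$$

If $k$ occurs at or after position $g$, then $u(\sigma)\ge\kappa_k-J$. If it occurs earlier, adding $k$ to the cover gives $u(\sigma)+|A_k|\ge\kappa_k-J$. Lemma A.5(a) therefore bounds $Z^+_{jk}(\tau)$ by $CL^{-\lambda-(\kappa_k-J)}$.

For the matching lower bound, place a cheapest cover containing $k$ last, with $k$ in position $K$. Then $u(\sigma)\le\kappa_k-J$, and Lemma A.5(b) and (c) give

$$
Z^\pm_{jk}(\tau)\asymp L^{-\lambda-(\kappa_k-J)}.
$$

Both values of $\tau$ in Theorem 1(ii) have $L\asymp\log n$. This proves Theorem 2.

By Theorem 1(i),

$$
\max_{(j,k)\notin S}{\rm Err}_{jk}\le{\rm Err}\le\sum_{(j,k)\notin S}{\rm Err}_{jk}+O_P(n^{-\delta}). \tag{A.15}
$$

Consistency is thus equivalent to $\kappa_k>\kappa$ for every $k$ with $A_k\ne[J]$. If no cluster is common to all groups, this fails for the members of any cheapest cover. If such a cluster exists, then $\kappa=J$, and the cheapest covers are exactly the partitions of $[J]$. This proves Corollary 2. ∎

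### A.7 Proof of Theorem 3

Put $\ell=\log L$, $t=\max_jp_j$ and $\lambda_0=a_\alpha/2$. The number of tuples for which $B_{\mathbf m}(\tau)$ holds is bounded by a constant. The event $\max(\alpha,\gamma)>L$ therefore contributes $O(e^{-cL})$ to $Z^+$, which will be negligible.

We have $t\le\rho_1\le Jt$. Also, $\rho_l\ge p_j$ for every $j\in A_{\sigma_l}$. Hence

$$
W_\sigma\le\gamma^ht^{|S|-K+h},
$$

and the reverse inequality holds up to a constant when all $p_j\ge t/2$. Moreover,

$$
(1+\alpha L)^{-\bar\lambda}\le\max(1,\alpha^{-\lambda_0})\,(e^{-\ell\gamma t}+e^{-\ell\lambda_0}).
$$

On $(0,1/2]$, the density of $t$ is of order $t^{Ja_p-1}$. This remains true on the event that all $p_j\ge t/2$.

Put $b_0=Ja_p+|S|-K$, so that $\chi=a_\gamma-b_0$. For $s\in\{0,1\}$, define

$$
\mathcal J_h(s)=\int_0^{1/2}t^{\,b_0+h+s-1}(1+\ell t)^{-(a_\gamma+h)}dt\ \asymp\ \ell^{-h-\min(a_\gamma,\,b_0+s)}(\log\ell)^{1\{\chi=s\}}. \tag{A.16}
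$$

Integrate the bounds in Lemma A.5(a), multiplied by $\Lambda^D$, over the hyperprior. The integral over $\alpha$ is finite. For the term $e^{-\ell\gamma t}$, the integral over $\gamma$ is at most $C(1+\ell t)^{-(a_\gamma+h)}$. The term $e^{-\ell\lambda_0}$ and the range $t>1/2$ are absorbed by (A.16).

For lower bounds, integrate Lemma A.5(b) over $\alpha\in[1,2]$, $\gamma\le1$ and $t/2\le p_j\le t\le1/2$. We obtain

$$
\begin{aligned}
Z^\pm(\tau)&\asymp\sum_\sigma L^{-u(\sigma)}\mathcal J_{h(\sigma)}(0),\\
Z^+_{jk}(\tau)&\le C\sum_\sigma L^{-u(\sigma)}\mathcal J_{h(\sigma)}(1),\\
Z^-_{jk}(\tau)&\ge c\sum_{\sigma:\,\sigma_K=k}L^{-u(\sigma)}\mathcal J_{h(\sigma)}(1),
\end{aligned}
$$

where the last line uses Lemma A.5(c). In particular, $Z^-(\tau)\ge L^{-(\kappa-J)}\ell^{-C}$, so Theorem 1 applies.

The argument of Appendix A.6 also gives $Z^+_{jk}(\tau)\le CL^{-(\kappa_k-J)}$. Under (C), $\kappa_k\ge\kappa+1$ for every $(j,k)\notin S$. This proves the first claim.

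Now suppose that (C) fails. The sum for $Z^\pm$ is dominated by the orders that minimize $(u(\sigma),h(\sigma))$ lexicographically. We claim that such an order ends with a cluster absent from some group.

This is immediate if no cluster is common to all groups. Otherwise, two or more of the $A_k$ partition $[J]$. Placing them last gives $u(\sigma)=0$ and $h\le K-2$. An order that ends with a common cluster has $h=K-1$, so it is not a minimizer.

By (A.16), the order of magnitude of $\mathcal J_h(1)/\mathcal J_h(0)$ does not depend on $h$. Theorem 1(ii) and (A.15) now give

$$
{\rm Err}\asymp_P\ell_n^{-\{\min(\chi,1)-\min(\chi,0)\}}(\log\ell_n)^{1\{\chi=1\}-1\{\chi=0\}},
$$

which is the stated classification. ∎

### A.8 Proof of Theorem 4

**Fixed hyperparameters.** The constants in this part are uniform when $\zeta$ lies in a compact subset of $(0,\infty)^2\times(0,1)^J$. Put

$$
L=\log(1/\tau),\qquad\rho=1-\prod_j(1-p_j),\qquad\lambda=\gamma\rho<\gamma.
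$$

Fix $\mathbf m$. Condition on $\beta$ and on indicators with $s_{jm_k}=1$ for all $(j,k)\in S$. Put $b_j=M_j-\sum_{k:(j,k)\in S}\beta_{m_k}$. The selected weights of group $j$ and its remaining weight form a Dirichlet vector with parameters $\alpha\beta_{m_k}$ and $\alpha b_j$. Since $\Gamma(y)\asymp1/y$ on $(0,\alpha]$, group $j$ meets the requirements of $B_{\mathbf m}(\tau)$ with probability of order

$$
M_j^{-1}e^{-\alpha Lb_j}\prod_{k:(j,k)\in S}\beta_{m_k}.
$$

The factor $M_j^{-1}$ cancels against the density in (A.1). With i.i.d. Bernoulli indicators on the right side, we get

$$
Z^\pm(\tau)\asymp E\sum_{\mathbf m}e^{-\alpha L\sum_jb_j}\prod_k\beta_{m_k}^{|A_k|}\prod_{(j,k)\in S}s_{jm_k}. \tag{A.17}
$$

A size-biased pick from ${\rm GEM}(\gamma)$ is ${\rm Beta}(1,\gamma)$. The remaining normalized weights are independent of it and, up to order, are again ${\rm GEM}(\gamma)$ (Pitman, 2002). Applying this $K$ times shows that the tuples $(\beta_{m_1},\dots,\beta_{m_K})$ have intensity

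$$
\gamma^Kx_0^{\gamma-1}\prod_{k=1}^Kx_k^{-1}\,dx,\qquad x_0=1-\sum_{k=1}^Kx_k>0 .
$$

The other weights are distributed as $x_0\tilde\beta$, with $\tilde\beta\sim{\rm GEM}(\gamma)$. Thus (A.17) has the order of

$$
\int x_0^{\gamma-1}\,\Phi(Lx_0)\prod_{k=1}^Kx_k^{|A_k|-1}\prod_{(j,k)\notin S}\big(1-p_j+p_je^{-\alpha Lx_k}\big)\,dx, \tag{A.18}
$$

where $\Phi(t)=E\exp(-\alpha t\sum_{j,m}s_{jm}\tilde\beta_m)$. For $Z^\pm_{jk}$, the factor indexed by $(j,k)$ is replaced by $p_je^{-\alpha Lx_k}$.

Let $Y$ be the total $\tilde\beta$-weight of the atoms kept by at least one group. It is the mass that a DP assigns to a set of base probability $\rho$, so $Y\sim{\rm Beta}(\lambda,\gamma-\lambda)$. The sum in $\Phi$ lies between $Y$ and $JY$. Therefore $\Phi(t)\asymp(1+t)^{-\lambda}$.

For upper bounds in (A.18), use $\Phi(Lx_0)\le CL^{-\lambda}x_0^{-\lambda}$. What remains is a Dirichlet integral with parameters $\gamma-\lambda,|A_1|,\dots,|A_K|$. Under this Dirichlet law, $Ee^{-\alpha Lx_k}\asymp L^{-|A_k|}$. Restricting to $x_0\ge1/2$ gives matching lower bounds. Hence

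$$
Z^\pm(\tau)\asymp L^{-\lambda},\qquad Z^\pm_{jk}(\tau)\asymp L^{-\lambda-|A_k|}.
$$

Theorem 1 and (A.15) give the rate and consistency.

**Hyperpriors.** Fix $0<s<\min(1,a_\alpha)$. Restricting to a compact set of hyperparameters with $\gamma\le s/2$ gives $Z^-(\tau)\ge cL^{-s/2}$.

Choose $j'\in A_k$. The number of tuples satisfying $B_{\mathbf m}(\tau)$ is bounded, so

$$
Z^+_{jk}(\tau)\le C\,E\Big[\Lambda^D\sum_m1\{\pi_{j'm}\ge c_0,\ 0<\pi_{jm}\le\tau\}\Big].
$$

The two groups are independent given $\zeta$ and $\beta$. By Appendix A.1 and Markov's inequality, the first requirement has conditional probability at most $\beta_m/c_0$. For $\alpha\le L$, (A.10) bounds the probability of the second by $4e^{-L\alpha\beta_m/2}\le C(L\alpha\beta_m)^{-s}$. The law of a size-biased pick gives $E[\sum_m\beta_m^{1-s}\mid\gamma]\le C(1+\gamma)$. Therefore

$$
Z^+_{jk}(\tau)\le CL^{-s}E[\Lambda^D\alpha^{-s}(1+\gamma)]+Ce^{-cL}\le CL^{-s}.
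$$

Theorem 1 and (A.15) give ${\rm Err}\lesssim_P(\log n)^{-s/2}$. ∎

### A.9 Proof of Corollary 1

Regularity follows from Proposition 1. Appendices A.6–A.8 give $Z^-(\tau)\ge L^{-C}$ for PAM and APAM.

For HDP, restrict to $\alpha\in[1/L,2/L]$, $\gamma\in[1,2]$ and $\beta_1',\dots,\beta_K'\in[1/3,2/3]$. This event has probability at least $L^{-C}$. On it, both beta parameters of each $X_{jm}$ with $m\le K$ are of order $1/L$.

By (A.11), each such fraction falls in $(0,\tau/K)$, in $(1-\tau/K,1)$, or in any prescribed fixed interval, with probability at least $c/L$ in each case. Use the first range for absent clusters and the second for the last cluster of each group. For the remaining clusters, use the intervals from Step 5 of Appendix A.5. These choices imply $B_{(1,\dots,K)}(\tau)$, so again $Z^-(\tau)\ge L^{-C}$.

Theorem 1(i) therefore applies to all the listed priors. Taking $\eta=1/4$ gives the statement about thresholding. ∎
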